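# Multi-Player Bandits: The Time–Collision Trade-off of Trekking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trekking approach to multi-player bandits, an unknown number $N$ of players occupy distinct arms and agree on a ranking of the $K$ arms. They must move to the top $N$ arms while observing only their own collisions. The algorithm of Hanawal and Darak uses $O(K^2)$ rounds and two collisions per player. We study how fast deterministic trekking can be when no player may collide more than $c$ times. For $c=2$ the optimal time is $\Theta(K)$. For every $c\ge 30$ it is $K^{1/c}$ up to a polylogarithmic factor, provided that a player may stay silent in a round. In particular, a constant number of collisions per player suffices for any fixed power of $K$, however small. The lower bounds hold with or without silent rounds.

## I. Introduction

In a multi-player multi-armed bandit, several players draw from one set of arms, and players who pick the same arm collide and earn nothing. The model describes radios that share channels without a coordinator. A collision wastes the battery of every radio involved, so it is natural to limit the collisions of each individual player.

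Hanawal and Darak [1] proposed trekking as a way to settle with few collisions. After a learning phase, the players hold distinct arms and a ranking. Each then moves towards better arms until she is blocked. Unlike in Musical Chairs [2], nobody estimates the number of players. The analysis of their subroutine TrekU allows two collisions per player and $(K^2-(N-1)^2)/2+1$ rounds.

We ask how far this guarantee can be improved. Let $T^*(K,c)$ be the least number of rounds in which a deterministic algorithm settles every set of players with at most $c$ collisions each. Our results are the following.

- With two collisions, the quadratic time can be made linear and no better: $(K-2)/4\le T^*(K,2)\le 2K-1$. In fact, every execution with $N$ players lasts $\Omega(N)$ rounds.
- For every $c$, we have $T^*(K,c)\ge K^{1/c}/4$.
- Our main result is that this exponent is attained: $T^*(K,c)\le K^{1/c}\log^{O(1)}K$ for every $c\ge30$. The total number of collisions remains $O(N)$, as in [1]. This algorithm uses silent rounds, but no sensing.

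The bound $K^{1/c}$ leaves no room for overhead. An arm index has $c$ digits in base $K^{1/c}$, and the time of a collision reveals about one digit. Some players must learn all $c$ digits. Even the collision by which such a player is first discovered must therefore tell her a digit of her destination, although nobody yet knows $N$.

### A. Related Work

Moving players from distinct arms to the first $N$ arms is also the rank assignment step of later bandit algorithms [3], [4]. The procedure of Boursier and Perchet [3] takes $2K$ rounds and makes every pair of players collide. Our two-collision algorithm combines its staggered start with the locking rule of [1]. Sending messages by deliberate collisions is also an idea of [3]. Collision-free algorithms such as [5] assume that the players are already numbered.

In distributed computing the task is known as tight adaptive renaming. Alistarh et al. [6] solve it in shared memory with sorting networks. With the network of [7], their method carries over to our model and uses $O(\log K)$ rounds and $O(\log K)$ collisions per player. We know of no earlier sublinear-time algorithm with a constant number of collisions per player. Trade-offs on a single channel have been studied for the total cost of collisions in contention resolution [8] and for energy in leader election [9].

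Our main algorithm borrows two further ideas. Letting each device simulate one gate of a circuit is taken from Chang et al. [10]. Fixed expander-like lists have been used for renaming [11] and for routing [12]. We prove the versions that we need.

**Organization of the paper:** Section II defines the problem. Section III treats two collisions, and Section IV treats larger budgets. Section V lists open questions. The proofs are in the Appendix.

## II. Problem Setup

There are $K\ge2$ arms, indexed by a ranking common to all players, with arm 1 the best. The players start on an unknown nonempty set $S\subseteq[K]$ of distinct arms, and $N=|S|$. We identify a player with her starting arm. The learning phase of [1] produces this situation with high probability when its accuracy $\epsilon$ is below every gap between consecutive means.

Rounds are synchronous. In each round a player either plays an arm or stays silent. If she plays, she learns whether someone else played the same arm. If she is silent, she learns nothing. Her action is a function of $K$, her starting arm and her past observations. Local computation is not restricted.

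**Definition 1.** An algorithm is a *$(T,c)$-trekking algorithm* if, for every $S$,

1. in each round after round $T$ the players play the arms $1,\dots,N$, one player per arm;
2. no player collides in more than $c$ rounds.

We write $T^*(K,c)$ for the least such $T$. As in [1], $C$ denotes the number of collisions summed over the players.

In [1], silence is used only by the epoch-free algorithm. Allowing it makes our lower bounds stronger. Of our two algorithms, only the second uses it.

The lower bounds also cover algorithms that use random coins or observed rewards, if Definition 1 holds almost surely. There are finitely many sets $S$, so we can fix coins and rewards that work for all of them.

## III. Trekking with Two Collisions

### A. LT Algorithm

In Linear Trekking (LT), a player waits for a time equal to her index and then moves up one arm per round. Moving players stay at least two arms apart, so a blocked player has time to step back before the next one arrives.

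> **Algorithm 1: Linear Trekking, for player $i$**
>
> 1. Until locked, play arm $\min\{i,\,2i-t\}$ in round $t$.
> 2. On a collision on arm $r$ while unlocked, lock on arm $r+1$.
> 3. On playing arm 1 without a collision, lock on arm 1.
> 4. Once locked on an arm, play it in every later round.

### B. Analysis of LT Algorithm

**Theorem 1.** *LT is a $(2K-1,2)$-trekking algorithm with $C=2(N-1)$. Conversely, in any $(T,2)$-trekking algorithm, every execution with $N\ge3$ players has a collision in some round $t\ge (N-2)/4$. Hence*
$$\frac{K-2}{4}\le T^*(K,2)\le 2K-1 .$$

After her second collision a player's destination is fixed. The proof builds a smaller execution that looks the same to her, which bounds her destination. It follows that, by round $t$, at most $4t$ players can have used up their budget.

## IV. Trekking with $c$ Collisions

### A. TT Algorithm

Team Trekking (TT) divides the players into teams, which jointly compute an assignment. Most players go to a place on a short list that they already know, so they need little information. The places left empty are filled by reserve players, who have saved their collisions to receive a full address.

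Let $\lambda=\lceil\log_2K\rceil$, and assume for now that $30\le c\le\lambda$. A quantity is *small* if it is at most $\lambda^{O(1)}$, with an absolute exponent. Let $q$ be the least power of two with $q\ge K^{1/c}$.

We view the arms as the first $K$ leaves of a complete binary tree of height $\lambda$, and write LCA for lowest common ancestor. The arms under a node of height $\log_2q$ form a *row*. There are $Q=\lceil K/q\rceil\le q^{c-1}$ nonempty rows. A small integer $\ell$ will be fixed in Lemma 8, and $L=\lambda\ell$.

**Channels and messages.** A *step* may use $K\lambda^{O(1)}$ publicly named *channels*. It is carried out in a small number of rounds, by lending the $K$ arms to $K$ channels at a time.

To pass a letter from an alphabet of size $A$, the receiver plays a channel for $A$ steps, and the sender plays it only in the step given by the letter. Such a *message* costs each party one collision. If one party is absent, the other has no collision and so detects this.

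All alphabets will have size $q\lambda^{O(1)}$. Every phase has a fixed public length, and a player with nothing to do is silent.

**Phase 1: Pairing.** Each row runs LT on its own arms, numbered from 1, with one change. When the $2k$-th player of the row collides with the $(2k-1)$-th, they form a *row pair* with *tag* $k$. The earlier player is the *host* and the later one is the *guest*. The guest falls silent, and the host takes her place on arm $2k$. Both know $k$, and the host deduces the guest's starting arm from the round.

At most one player per row is now unpaired. For $h=\log_2q+1,\dots,\lambda$, each unpaired player plays the channel of her ancestor of height $h$. At most one player comes from each child of that node. Two who collide form a pair, with the left one as host. At the end, $s\in\{0,1\}$ players remain *solitary*.

Each pair has a private channel, named by the guest's leaf for a row pair and by the meeting node otherwise. A guest is *fresh* if she has had exactly one collision. A guest who is not fresh reports this to her host by a message.

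**Phase 2: Forming teams.** Order the $H$ hosts by starting arm. If $H<4L$, all pairs are *direct*. Otherwise the first $H\bmod L$ pairs are direct. The solitary player will take arm 1, and the $i$-th direct pair will take arms $s+2i-1$ and $s+2i$. Let $N_0$ be the number of these players.

If $H\ge4L$, the remaining pairs form $n=\lfloor H/L\rfloor\ge4$ *teams* of $L$ consecutive pairs. The *name* of a team is $(v,\beta)$. Here $v$ is the LCA of all its members, and the bit $\beta$ is 0 exactly when $v$ is also the LCA of its hosts.

Number the members of a team $z=0,\dots,2L-1$: first the fresh guests, then the other guests, then the hosts, each group in host order. The members with $\lfloor z/\ell\rfloor=\sigma$ form the *squad* $(v,\beta,\sigma)$, for $0\le\sigma<2\lambda$.

A team is *local* if $v$ has height at most $\log_2q$. Its pairs are then row pairs with consecutive tags $k_0,\dots,k_0+L-1$, and its *label* is $\lfloor k_0/L\rfloor$.

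**Phase 3: Planning.** Divide the arms $N_0+1,\dots,N$ into $2\lambda n$ *cells* of $\ell$ consecutive arms, numbered from 0. Each squad must get one cell.

Let $m=1$ if $n<8Q$. Otherwise let $m$ be the largest power of two not exceeding $n/(4Q)$. In both cases
$$m\le q,\qquad 4\le n/m<8Q. \tag{1}$$
Cell $my+r$, with $0\le r<m$, has *class* $r$ and *index* $y$. The indices in class $r$ are $0,\dots,X_r-1$, where $|X_r-2\lambda n/m|<1$.

If $m=1$, squad 0 of each team with at least $\ell$ fresh guests is a *candidate* of class 0. If $m>1$, squad 0 of each local team is a candidate, and its class is the label modulo $m$. In both cases a candidate consists of fresh guests.

Let $\rho=\lceil n/(4m)\rceil$, and let $a$ be the largest power of two with $a\le\rho$. Every squad name $u$ has public lists $\Gamma_j(u,1),\dots,\Gamma_j(u,D)\in\{0,\dots,2^j-1\}$, given by Lemma 5. The teams compute the following plan.

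> **Subroutine: Plan**
>
> 1. Choose $\rho$ candidates of each class as *reserves*. All other squads are *ordinary*.
> 2. Distribute the ordinary squads so that class $r$ gets $X_r-\rho$ of them.
> 3. In each class $r$, process the *zones* of indices $[a,X_r)$, $[a/2,a)$, $\dots$, $[1,2)$ in this order. (If $a=1$, there is only the first zone.) For a zone, let $2^j$ be the least power of two that is at least its right endpoint. For $d=1,\dots,D$, each unplaced ordinary squad $u$ of the class asks for index $\Gamma_j(u,d)$. Each free cell of the zone that is asked for accepts one squad.
> 4. Give the remaining cells of each class to the reserves of that class.

The *ticket* of an ordinary squad is $(\log_2m,r,j,d)$, where $(j,d)$ is its accepted request. For a reserve, (1) shows that its index satisfies
$$y<16\lambda Q+1\le17\lambda q^{c-1}.$$
We write $y$ with $c-1$ digits $y_1,\dots,y_{c-1}$ in base $17\lambda q$. The ticket of the reserve is $(\text{reserve},\log_2m,y_1)$.

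**Phase 4: Delivery.** Each host speaks for herself and for her guest. One squad at a time, the ticket is passed along the hosts who speak for the squad's members. The message for member $z$ uses channel $(v,\beta,z)$.

Each host then sends her guest one message on the pair's channel. It contains the guest's ticket and number $z$, the height of $v$, the bit $\beta$, and $N_0$. A direct host sends the guest's arm instead.

If the team has a reserve, then for $i=2,\dots,c-1$ the digit $y_i$ is passed along squad $\lambda+i$, which consists of hosts. The $z$-th member of that squad, counting from 0, sends it to guest $z$ on channel $(v,\beta,z)$.

Finally, member $z$ of the squad assigned to cell $my+r$ locks on arm
$$N_0+(my+r)\ell+(z\bmod\ell)+1. \tag{2}$$

### B. Analysis of TT Algorithm

**Theorem 2.** *Every $(T,c)$-trekking algorithm satisfies $\sum_{k=0}^{c}\binom Tk\ge (K+1)/2$. In particular, $T^*(K,c)\ge K^{1/c}/4$ for all $c\ge1$.*

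**Theorem 3.** *There are absolute constants $B$ and $\gamma$ such that, for all $K\ge2$ and $c\ge30$, there is a $(T,c)$-trekking algorithm with*
$$T\le B\,K^{1/c}(\log_2K)^{\gamma}\qquad\text{and}\qquad C\le18N .$$

Together the theorems determine the collision budget exactly. Fix $\alpha\in(0,1/29)$ with $1/\alpha$ not an integer. For all large $K$, the least budget that permits trekking in $K^\alpha$ rounds is $\lceil1/\alpha\rceil$.

**Remark:** Silence is unnecessary if a publicly known constant fraction of the arms is initially empty. The channels can then share those arms, while a player with nothing to do plays her starting arm.

### C. Performance Comparison with Earlier Algorithms

| Algorithm | Rounds | Collisions per player |
|---|---|---|
| TrekU [1] | $O(K^2)$ | $2$ |
| Rank assignment [3] | $2K$ | $N-1$ |
| Sorting network [6], [7] | $O(\log K)$ | $O(\log K)$ |
| LT | $2K-1$ | $2$ |
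| TT (with silence) | $K^{1/c}\log^{O(1)}K$ | any $c\ge30$ |

In the third row, the players at the two inputs of a comparator both play its better arm. The player from the worse arm moves there only if she does not collide.

A trekking phase of $T$ rounds adds at most $NT$ to the regret. Given a correct common ranking, the trekking term in [1, Thm. 1] therefore drops from $O(NK^2)$ to $O(NK)$ with LT, and to $NK^{1/c}\log^{O(1)}K$ with TT. The cost of the learning phase is unchanged and may dominate. The logarithmic factors in TT are large, so it is an asymptotic construction, whereas LT is simple to deploy.

## V. Conclusions and Future Directions

Trekking takes linear time with two collisions per player, and time $K^{1/c}$, up to logarithms, with $c\ge30$ collisions. Theorem 1 shows that the exponent $1/c$ fails at $c=2$, so some threshold is needed. We have not optimized the value 30, and the range $3\le c\le29$ remains open.

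We also leave open whether Theorem 3 holds without silence when almost all arms may be occupied. Another question is how much faster a randomized algorithm can be if it is allowed to fail.

## Appendix

### Proof of Thm 1

We use two lemmas, one for each bound.

**Lemma 1.** *Let $i_1<\dots<i_N$ run LT. Player $i_1$ locks on arm 1 in round $2i_1-1$. For $1\le r<N$, player $i_{r+1}$ collides with $i_r$ on arm $r$ in round $2i_{r+1}-r$ and locks on arm $r+1$. There are no other collisions.*

**Proof:** The function $\min\{i,2i-t\}$ is strictly increasing in $i$, so unlocked players never meet or overtake each other. Hence $i_1$ reaches arm 1 undisturbed.

Suppose that $i_1,\dots,i_r$ lock as stated. They then occupy arms $1,\dots,r$ from round $2i_r-r+2$ at the latest. Since $i_{r+1}>r$, player $i_{r+1}$ stays on arms of index greater than $r$ until round $2i_{r+1}-r\ge2i_r-r+2$. In that round she plays arm $r$ and meets $i_r$, while all later players are on arms of larger index. ∎

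Now fix any $(T,2)$-trekking algorithm, and let $E(A)$ be its execution with starting set $A$. Fix $S$. A *meeting* is a round together with an arm that at least two players play in that round of $E(S)$.

A player is *spent at time $t$* if she takes part in two meetings in rounds $1,\dots,t$. Let $F(t)$ be the number of such players. A set $A\subseteq S$ is *$t$-closed* if no meeting in these rounds contains exactly one member of $A$.

Unions of $t$-closed sets are $t$-closed. If $A$ is $t$-closed, induction on the round shows that its members have the same observations in $E(A)$ and $E(S)$ through round $t$. They therefore take the same actions through round $t+1$.

**Lemma 2.** *For every $t\ge0$, each player $i\in S$ belongs to a $t$-closed set with at most two members that are not spent at time $t$.*

**Proof:** Start with $A=\{i\}$. Call a meeting in rounds $1,\dots,t$ *deficient* if it contains exactly one member of $A$. Let $\Phi$ be the number of deficient meetings plus the number of unspent members of $A$. Initially $\Phi\le2$.

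While a deficient meeting exists, add another of its participants to $A$. That meeting ceases to be deficient. If the new member is spent, she has one other meeting, which may become deficient. If she is unspent, she has no other meeting up to time $t$, and she adds one unspent member. Thus $\Phi$ never increases, and the final set is as required. ∎

**Proof of Thm 1:** Lemma 1 gives the claims about LT. For the lower bound, let $f(i)$ be the arm that $i$ plays in round $T+1$ of $E(S)$. The map $f$ is a bijection from $S$ to $[N]$.

Suppose that $i$ has her second collision in round $t$, and let $i'$ be another player in that meeting. Apply Lemma 2 at time $t-1$ to $i$ and to $i'$, and let $A$ be the union of the two sets. Then $A$ is $(t-1)$-closed and $|A|\le F(t-1)+4$.

In $E(A)$, both players act as in $E(S)$ through round $t$. So $i$ has the same two collisions in both executions, and she cannot have a third in either. She therefore plays $f(i)$ in round $T+1$ of $E(A)$ as well. Correctness on $A$ gives
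$$f(i)\le|A|\le F(t-1)+4 .$$
Since $F$ is nondecreasing, this bound on $f$ holds for every player spent at time $t$. As $f$ is injective, $F(t)\le F(t-1)+4$, and so $F(t)\le4t$.

Let $\tau$ be the last round of $E(S)$ with a collision, or 0 if there is none. Apply Lemma 2 at time $\tau$ to the player $i$ with $f(i)=N$. The resulting set $A$ is $t$-closed for every $t$, so $i$ also ends on arm $N$ in $E(A)$. Hence
$$N\le|A|\le F(\tau)+2\le4\tau+2 .$$
Taking $S=[K]$ gives $T\ge\tau\ge(K-2)/4$. ∎

### Proof of Thm 2

For an arm $j$, let $A_j$ be the set of players who play $j$ in round $T+1$ of at least one execution. Suppose $|A_j|\le K-j$. Then some starting set of size $j$ is disjoint from $A_j$. Its execution leaves arm $j$ empty, which is not allowed. Hence
$$\sum_{j=1}^K|A_j|\ge\sum_{j=1}^K(K-j+1)=\frac{K(K+1)}2 .$$

The arm that a given player plays in round $T+1$ is determined by the set of rounds in which she collided. She therefore belongs to at most $\sum_{k\le c}\binom Tk$ of the sets $A_j$. This proves the first claim.

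Since $K\ge2$, the first claim forces $T\ge1$. Then $(2T)^c\ge(T+1)^c\ge\sum_{k\le c}\binom Tk\ge K/2$, which gives the second. ∎

### Proof of Thm 3

Lemma 3 implements Phase 2. Lemmas 4–6 show that the plan succeeds, and Lemmas 7 and 8 show how the teams compute it.

**Lemma 3.** *Phase 2 can be carried out in a small number of rounds, with at most 15 collisions per host, one for the solitary player and none for guests. Afterwards each direct host knows the arms of her pair. Every other host knows $N_0$, her team's name, its number of fresh guests, and the numbers $z$ of herself and her guest. Distinct teams have distinct names.*

**Proof:** *Neighbours.* For $h=1,\dots,\lambda$, a host plays the channel of her ancestor of height $h$ in two cases:

- she lies under its left child and has not yet met her successor among the hosts;
- she lies under its right child and has not yet met her predecessor.

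By induction on $h$, these are exactly the last host under the left child and the first host under the right child. So consecutive hosts collide once, at their LCA. This costs each host at most two collisions.

*Counts.* Call these LCAs *branching nodes*. Each is managed by the left one of the two hosts who met there, and each host also manages her own leaf. A host thus manages one leaf and at most one branching node. After contracting paths, the managed nodes form a binary tree. We represent a count $x$ by $(x\bmod L,\min\{x,4L\})$. These representations can be added, and they form a small alphabet.

For $h=0,\dots,\lambda-1$, process the nodes $w$ of height $h$ that have a host beneath them, left children first and then right children. The manager of the highest managed node in the subtree of $w$ sends the number of hosts in that subtree on channel $w$. If the parent of $w$ is branching, its manager receives the message. Otherwise the sender has no collision and knows that she is still in charge at the next height. No message is needed when sender and receiver are the same player.

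The host in charge at the root listens for a one-letter message from the solitary player, and so learns $s$. The same tree edges are then used in reverse order. They carry $s$ and the numbers of hosts to the left and to the right of each subtree. A host manages at most four edge ends, so this part costs at most $8+1$ collisions.

Every host now knows whether she is direct. A direct host knows her exact position. Every other host knows $N_0$ and her position in her team.

*Team data.* Make one forward and one backward pass along the hosts of each team, using their LCAs as channels. This costs at most four collisions per host, for a total of $2+9+4=15$. The passes compute the partial and total counts of fresh guests, the greatest height of an LCA of consecutive hosts, and the greatest height of an LCA of a pair. The larger of the two heights is the height of $v$, and comparing them gives $\beta$. The counts give the numbers $z$.

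*Names.* A team named $(v,0)$ has hosts under both children of $v$. Its hosts are consecutive, so it contains the last host under the left child. There is only one such team.

In a team named $(v,1)$, all hosts lie under one child of $v$ and some guest lies under the other. So $v$ is the LCA of one of its pairs, and it suffices to show that distinct pairs have distinct LCAs. A row pair consists of two players adjacent in $S$, so it is determined by its LCA, which has height at most $\log_2q$. The other pairs meet at distinct nodes of greater height. ∎

**Lemma 4.** *Each class has at least $\rho$ candidates.*

**Proof:** Suppose $m=1$. A guest who is not fresh was the unpaired player of a row with at least three players. That row contains a row pair, whose guest is fresh. Hence at least $H/2$ guests are fresh.

With $b=H\bmod L$, the teams contain at least $H/2-b=(nL-b)/2\ge3nL/8$ fresh guests. Teams with fewer than $\ell\le L/8$ fresh guests account for at most $nL/8$ of them. So at least $n/4$ teams supply a candidate.

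Suppose $m\ge2$, so that $n/m\ge4Q$. In a row with $p$ players, the hosts of the $\lfloor p/2\rfloor$ row pairs are consecutive among all hosts. Apart from at most $L-1$ at each end, they belong to local teams. The row therefore has at least $p/(2L)-2$ local teams, and their labels are consecutive integers. Each class gets at least $p/(2Lm)-2$ of them. Summing over the rows, each class has at least
$$\frac{N}{2Lm}-2Q\ge\frac nm-2Q\ge\frac n{2m}$$
candidates.

In both cases the count is an integer that is at least $n/(4m)$. ∎

Encode the triples $(v,\beta,\sigma)$ with $0\le\sigma<4\lambda$ as strings in $U=\{0,1\}^{\omega}$, where $K\le2^\omega=O(K\lambda)$. Put $\eta=1/(72\lambda)$ and $D=72\lambda(2\omega+1)$.

**Lemma 5.** *For each $0\le j\le\omega$ there is a map $\Gamma_j:U\times[D]\to\{0,\dots,2^j-1\}$ with the following property. If $A\subseteq U$ and $Y\subseteq\{0,\dots,2^j-1\}$ both have at least $\eta2^j$ elements, then $\Gamma_j(u,d)\in Y$ for some $u\in A$ and $d\in[D]$.*

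**Proof:** Choose all values independently and uniformly. It suffices to treat sets of size $k=\lceil\eta2^j\rceil$. By the union bound, the probability of failure is at most
$$(2^\omega2^j)^k(1-\eta)^{kD}\le\big(4^{\omega}e^{-(2\omega+1)}\big)^k<1. \qquad ∎$$

**Lemma 6.** *The plan assigns the squads bijectively to the cells.*

**Proof:** Step 1 is possible by Lemma 4. By (1), $X_r>\rho$, and the numbers $X_r-\rho$ sum to the number of ordinary squads. So Step 2 is possible.

Consider a zone in Step 3, and suppose that it has at least as many cells as there are unplaced ordinary squads in the class. After the zone is processed, it has at least as many free cells as there are such squads left. No list of a remaining squad contains a free index of the zone. By Lemma 5, fewer than $\eta2^j$ squads remain.

The first zone has $X_r-a\ge X_r-\rho$ cells, so the supposition holds for it. Moreover,
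$$2^j<2X_r<2(8\lambda\rho+1)\le18\lambda\rho<36\lambda a .$$
Thus fewer than $a/2$ squads remain. If $a=1$ none remain, and otherwise the supposition holds for the next zone.

A later zone $[2^{j-1},2^j)$ leaves fewer than $\eta2^j<2^{j-2}$ squads. For $j\ge2$ this is the size of the next zone, and for $j=1$ it means that none remain.

All ordinary squads are therefore placed. Exactly $\rho$ cells of each class are left for its $\rho$ reserves. ∎

To compute the plan we use an intermediate model with no collision budget. A *program* is run by *processors* with distinct names in $U$, for a small number of steps. In each step a processor may play one channel, and this channel depends only on its name and the step. Its decisions to play, and its output, are computed from its input and observations by a Boolean circuit of small size. The circuit may depend on the name.

**Lemma 7.** *Give each team $(v,\beta)$ the processors $(v,\beta,\sigma)$, $0\le\sigma<4\lambda$. Their input says whether the team has at least $\ell$ fresh guests, whether it is local, and its label if so. There is a program in which each processor with $\sigma<2\lambda$ outputs the ticket of its squad, and also the digits if the squad is a reserve. The program does not depend on $\ell$.*

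**Proof:** Arrange $U$ as the leaves of a binary tree. All nodes in this proof belong to that tree. Two processors alone on a channel can pass a bit string: one plays in every step, and the other plays on the ones.

*Scans.* Put the least present name under each node in charge of that node. Going upwards, the processors in charge of two sibling nodes detect each other and exchange data on the channel of the parent. One upward and one downward pass compute totals and prefix products for any associative operation that has a small circuit. In particular, each processor learns the number $4\lambda n$ of processors and its own rank among them. It also learns the interval of ranks under each child of each of its ancestors.

*Routing.* Suppose each processor holds a packet of small length, and the destination ranks form a permutation. We treat the heights $h=\omega,\dots,1$ in turn. At the start of height $h$, the packets held under each node of that height are exactly those destined for it.

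Fix such a node $w$. Let $A$ be the set of processors under its left child whose packets must go to its right child, and define $A'$ symmetrically. Then $|A|=|A'|$. It suffices to match $A$ with $A'$ and swap the matched packets.

For $j=\omega,\dots,0$, run through all $(d,d')\in[D]^2$. Processor $u$ takes the *key* $\Gamma_j(u,d)$ if it is under the left child of $w$, and $\Gamma_j(u,d')$ otherwise. The unmatched members of $A\cup A'$ now hold a knockout. At heights $1,\dots,h-1$, each survivor plays the channel (key, ancestor), and on a collision the one from the right child drops out. The survivors then play the channel (key, $w$). Two that collide are matched, and they swap packets on this channel. Thus every key held by unmatched processors on both sides produces one match.

We claim that at most $2^{j-1}$ members of $A$ are unmatched after stage $j$. By induction, at most $2^j$ were unmatched before it. Suppose that more than $2^{j-1}$ remain on each side. By Lemma 5, the lists of those remaining on either side miss fewer than $\eta2^j<2^j/4$ keys. So more than $2^{j-1}$ keys occur on both sides, and each produced a match during the stage. Then more than $2^j$ members of $A$ were unmatched before the stage, a contradiction.

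After stage 0 everyone is matched. All channels used depend only on the name and the step, as required.

*Sorting and joining.* A stable split of records by one bit takes a scan and a routing. Radix sort therefore sorts records by keys of $O(\lambda)$ bits. Another scan numbers the records that share a key.

Given records of two kinds, a *join* matches the $i$-th record of the first kind with the $i$-th record of the second kind having the same key, whenever both exist. To perform it, number the records within each key and kind, and sort by (key, number, kind). Matched records are now adjacent, and two cyclic shifts show each record to its neighbours. Finally, route the records back to their owners. Processors that take no part hold dummy records.

*The plan.* All processors compute $m$, $\rho$ and $a$ from $n$. Those with $\sigma<2\lambda$ represent the squads. The other $2\lambda n$ are numbered by a scan and represent the cells.

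- Step 1 numbers the candidates within each class and keeps the first $\rho$.
- Step 2 joins the ordinary squads with the cells of index at least $\rho$, all under one key. Each squad adopts the class of its partner.
- Each iteration of Step 3 joins the unplaced ordinary squads with the free cells of the zone, using (class, index) as the key.
- Step 4 joins the reserves with the free cells, using the class as the key.

There are $O(\lambda D)$ joins, padded to a number independent of $n$. The local work is arithmetic on $O(\lambda)$-bit integers, and the lists of $u$ are built into the circuit of $u$. So the number of steps and the circuit sizes are small. ∎

**Lemma 8.** *For a suitable small $\ell$, the teams can carry out Phase 3 in $q\lambda^{O(1)}$ rounds, with at most four collisions per host and none for guests. The count includes sending the outputs to their first recipients in Phase 4.*

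**Proof:** Take the union of the circuits of a team's $4\lambda$ processors. Regard each use of a channel as a gate whose input says whether to play and whose output is the observation. Add gates that split the team's input letter into bits, and gates that pack output bits into tickets and digits. These extra wires carry $\log_2q+O(\log\lambda)$ bits. After inserting copy gates, every gate has at most three wires.

The number of gates has a small upper bound $G$ that does not depend on $\ell$. Set $\ell=G$. A team then has $L\ge G$ hosts, and we give gate $g$ to its $g$-th host. All hosts of the team know its name, so they all know the circuit.

Each wire is implemented by one message on a channel named by the team and the wire. The first host knows the input and sends it to the input gate. The host of a channel gate plays that channel in the prescribed step if her input tells her to.

Before each program step, and after the last, we allow $3G$ message slots. This is enough to evaluate all available wires in topological order, so the teams stay synchronized. A program step uses at most $|U|$ channels, because the channel is a function of the name.

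Each host has at most three collisions for her gate, and the first host has one more for the input. ∎

**Proof of Thm 3:** If $\lambda<30$, use LT and absorb its length in $B$. If $c>\lambda\ge30$, use the algorithm for budget $\lambda$, noting that $K^{1/\lambda}\le2$. We may thus assume $30\le c\le\lambda$ and run TT.

*Correctness.* The change to LT in Phase 1 only replaces the player whom the next arrival meets, so Lemma 1 gives the stated pairing. The solitary and direct players fill arms $1,\dots,N_0$.

Every guest in a team lies under $v$, so she recovers $v$ from its height. A member of an ordinary squad therefore knows her squad's name $u$. She reads $m$ and $r$ from the ticket and computes $y=\Gamma_j(u,d)$.

A member of a reserve receives $m$ and all digits of $y$. If $m=1$, her class is 0. If $m>1$, her team is local and her tag is $k=k_0+z$, so she computes
$$r=\lfloor(k-z)/L\rfloor\bmod m .$$
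This is the digit supplied by her first collision.

Every team member can thus evaluate (2). By Lemma 6, the team members fill arms $N_0+1,\dots,N$, one player per arm.

*Collisions.* A host of a row pair collides at most three times in Phase 1: on arrival, with her guest, and with the next player. Any other host also collides at most three times: in her row, on pairing, and on her guest's report.

In Phase 4 a host uses at most four collisions to receive and forward two tickets, and one to inform her guest. She uses at most three more to receive, forward and deliver a digit. With Lemmas 3 and 8, her total is at most
$$3+15+4+8=30\le c .$$

A member of a reserve has one collision in Phase 1, one for her host's message, and $c-2$ for the remaining digits. Her total is exactly $c$. Any other guest has at most four collisions, and the solitary player has at most two.

The reserves contain at most $n\ell\le H/\lambda$ players. Since $c\le\lambda$ and $N=2H+s$,
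$$C\le34H+2s+cH/\lambda\le18N .$$

*Time.* The rows run LT for at most $2q$ rounds. The rest of the algorithm consists of a small number of steps and message slots, each lasting at most $q\lambda^{O(1)}$ rounds. Since $q<2K^{1/c}$, the bound on $T$ follows. ∎
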